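\documentclass[letterpaper,10pt,conference]{ieeeconf}
\usepackage{amsmath,amssymb,cite}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\newenvironment{proofsketch}{\par\smallskip\textit{Proof sketch:} }{\hfill$\square$\par\smallskip}
\newcommand{\R}{\mathbb R}
\newcommand{\Rp}{\mathbb R_{\ge0}}
\newcommand{\Du}{\mathcal D_u}

\title{\LARGE\bf On the Optimal Regularity of Lyapunov Certificates\\ for the Degree of Stability}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A uniform degree-$m$ estimate bounds the solutions near an equilibrium by an exponential ($m=0$) or by an envelope of order $t^{-1/m}$ ($m>0$). Narter and Incer characterized these estimates by continuous Lyapunov functions with quadratic bounds, and left smooth certificates open. For vector fields that are continuous and locally Lipschitz in the state, we show that every such estimate has a time-varying $C^1$ certificate, with the same rate and an arbitrarily small loss of gain. A $C^2$ certificate need not exist, but a real-analytic one does if the field has a constant or periodic linearization. For autonomous fields whose Lipschitz constant on the ball of radius $\rho$ is $O(\rho^k)$, with $k<m$, we construct time-independent certificates with modulus of continuity $O((\log\frac1\delta)^{-2/(m-k)})$, and we prove that this modulus is optimal for the class. In particular, a polynomial field on $\R^3$ with stability degree four has no H\"older continuous time-independent certificate.
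\end{abstract}

\section{Introduction}

A Lyapunov function is useful because its decrease can be checked without solving the differential equation. The check consists in evaluating $\partial_tV+\nabla_xV\cdot f$, so it requires a differentiable $V$. When only convergence is at stake, smooth Lyapunov functions always exist \cite{kurzweil,massera,lsw,teelpraly}. When a rate is to be certified, the size of $V$ near the equilibrium is prescribed, and smoothness there becomes a real constraint.

This tension appears in the gradation of asymptotic stability introduced by Narter and Incer \cite{ni}. Their direct theorem derives a decay estimate of degree $m$ from a $C^1$ function satisfying
\[
a\|x\|^2\le V\le b\|x\|^2,\qquad \dot V\le-\mu V^{1+m/2}.
\]
Their converse theorem returns only a continuous function, whose decrease is expressed through a Dini derivative along solutions. It leaves open whether the direct test can detect every uniformly admissible degree, and smooth converse certificates are listed in \cite{ni} as future work.

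The answer depends on whether $V$ may vary with time, even for autonomous polynomial systems. On $\R^3$, let $Jx=(-x_2,x_1,0)$ and $e_3=(0,0,1)$, and consider
\begin{equation}\label{eq:quintic}
\begin{split}
\dot x={}&(x_1^2-3x_2^2-x_3^2)\,x_3e_3+\|x\|^4Jx\\
&+\tfrac1{400}\|x\|^2\bigl(40x_3^2-\|x\|^2\bigr)x .
\end{split}
\end{equation}
As the state rotates, the plane $x_3=0$ alternately attracts and repels. Attraction prevails, so solutions are pressed against the plane and satisfy a degree-four estimate. However, a displacement of size $\exp(-c\|x\|^{-2})$, applied once per half-turn, lets a solution leave the plane and spiral outward. A H\"older continuous $V(x)$ with quadratic bounds cannot absorb such displacements. A function $V(t,x)$ can, because it may become steeper as time passes.

\textbf{Contributions.}
All results are local and concern estimates that are uniform in the initial time. Under the standing assumptions of \cite{ni}, we prove that every degree-$m$ estimate has a time-varying $C^1$ certificate whose gradient is Lipschitz in $x$ on bounded time intervals (Theorem~\ref{thm:c1}). The rate is preserved and the loss of gain is arbitrarily small. The direct test for an admissible degree is therefore necessary as well as sufficient. One cannot ask for $C^2$ in general (Example~\ref{ex:c2}), but a constant or periodic linearization yields a real-analytic certificate, with possibly worse constants (Theorem~\ref{thm:analytic}).

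We then consider autonomous fields with Lipschitz constant $O(\rho^k)$ on the ball of radius $\rho$. If $m=k$, there is a time-independent certificate with Lipschitz gradient. If $m>k$, there is a time-independent certificate with modulus of continuity $O((\log\frac1\delta)^{-2/(m-k)})$, and a time-varying one with gradient $\exp(O(t^{1-k/m}))$ (Theorem~\ref{thm:aut}). For every pair $0\le k<m$, an explicit field on $\R^3$ shows that both bounds are sharp up to the implied constants (Theorem~\ref{thm:sharp}). System \eqref{eq:quintic} is the case $k=2$, $m=4$.

\section{Related Work}

The smooth converse theorems of \cite{kurzweil,massera,lsw,teelpraly} do not prescribe the comparison functions that bound $V$. Smoothness at the equilibrium is typically obtained by composing with a sufficiently flat function, which destroys quadratic bounds. Classical results that keep power bounds together with differentiability cover exponential stability with a bounded Jacobian \cite{khalil} and homogeneous fields \cite{rosier}. Converse theorems for rational stability are treated in \cite{br}.

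The closest results are the converse theorem of \cite{ni} and the quantitative theorems of Gr\"une \cite{grune} and of Jagt and Peet \cite{jp1,jp2}. Gr\"une preserves rate and gain with a possibly discontinuous function, and obtains regularity away from the origin after an arbitrarily small loss. Jagt and Peet develop this approach for autonomous systems and also discuss regularity conditions. In particular, \cite[Thm.~8]{jp2} certifies rational stability on a prescribed invariant region by a continuous function, with an arbitrarily small loss of rate. Our results are local, but they reach $C^1$ regularity at the equilibrium. Theorem~\ref{thm:sharp} shows that no time-independent construction can do so in general.

Obstructions to algebraic Lyapunov functions are known. The polynomial fields of \cite{aek,lf} have no polynomial Lyapunov function, although they have rational ones. Gasanov \cite{gasanov} gives a planar cubic field with no continuous semialgebraic Lyapunov function, for which every smooth Lyapunov function is flat. The mere absence of algebraic certificates is thus not new. Theorem~\ref{thm:sharp} concerns fields of any prescribed positive degree of stability, and it gives a lower bound on the modulus of continuity that matches a general upper bound.

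Several of our tools are borrowed. The starting function \eqref{eq:U} is the Yoshizawa-type construction of \cite{grune,jp1,jp2}. We regularize it by a Pasch--Hausdorff envelope \cite{rw}, whose slope we let grow in time. The use of backward solutions to build time-varying Lyapunov functions goes back to Persidskii \cite{persidskii}. Smoothing by mollifiers and partitions of unity follows \cite{wilson,lsw}, here with derivative bounds tracked down to the origin. The mechanism behind \eqref{eq:quintic} is delayed loss of stability \cite{neishtadt}, whose sensitivity to small perturbations is well known \cite{bg}.

\section{Degree of Stability}

We study
\begin{equation}\label{eq:sys}
\dot x=f(t,x),\qquad t\ge0,\quad x\in\R^n,
\end{equation}
where $f$ is continuous, $f(t,0)=0$, and $f$ is Lipschitz in $x$ on every set $[0,T]\times B_\rho$. Here $B_\rho$ is the open Euclidean ball of radius $\rho$ about the origin. The solution through $(t_0,x_0)$ is $\Psi(t;t_0,x_0)$. For a function $V(t,x)$ we write $\dot V=\partial_tV+\nabla_xV\cdot f$ at points of differentiability, and $D_f^+V$ for the upper right Dini derivative along solutions.

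For $m\ge0$ and $\alpha>0$, the flow of $\dot z=-\alpha z^{1+m}$ on $\Rp$ is
\[
\phi_m^\alpha(s;\rho)=
\begin{cases}
\rho e^{-\alpha s},&m=0,\\
\rho(1+m\alpha\rho^ms)^{-1/m},&m>0.
\end{cases}
\]
It is nonincreasing in $\alpha$ and has the semigroup property. Moreover,
\begin{equation}\label{eq:phi}
0<\partial_\rho\phi_m^\alpha\le1,\qquad
\phi_m^\alpha(s;\rho)\ge\rho e^{-\alpha s}\ \text{ if }\rho\le1 .
\end{equation}

\begin{definition}[Uniform degree \cite{ni}]
The origin has a \emph{uniform degree-$m$ estimate with gain $K\ge1$ and rate $\alpha>0$} if, for some $R>0$,
\begin{equation}\label{eq:est}
\|\Psi(t+s;t,x)\|\le K\phi_m^\alpha(s;\|x\|)
\end{equation}
for all $t,s\ge0$ and $x\in B_R$. The set of $m$ for which such an estimate holds is $\Du$. The origin is \emph{uniformly degree-$m$ stable} if $m=\min\Du$.
\end{definition}

\begin{definition}[Certificate]
A \emph{degree-$m$ certificate} is a continuous function $V$ on $\Rp\times B_r$, for some $r>0$, such that
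\begin{equation}\label{eq:cert}
a\|x\|^2\le V\le b\|x\|^2,\qquad D_f^+V\le-\mu V^{1+m/2}
\end{equation}
with constants $a,b,\mu>0$. It has \emph{gain $K$ and rate $\alpha$} if one can take $a=K^{-2}$, $b=1$, and $\mu=2\alpha$.
\end{definition}

By \cite[Thm.~4.8]{ni}, $m\in\Du$ if and only if a degree-$m$ certificate exists. For a certificate with gain $K$ and rate $\alpha$, the comparison lemma \cite{khalil} applied to $\sqrt V$ gives \eqref{eq:est} with the same $K$ and $\alpha$, and with $R=r/K$.

For autonomous systems, the regularity of certificates will depend on a second exponent.

\begin{definition}[Order]
An autonomous field has \emph{order $k\ge0$} if there is $L_0>0$ such that, for every $\rho\le1$, the field is $L_0\rho^k$-Lipschitz on $B_\rho$.
\end{definition}

Every locally Lipschitz field has order $0$. A smooth field whose Taylor series starts in degree $k+1$ has order $k$. Order $k$ implies $\frac{d}{dt}\|x\|\ge-L_0\|x\|^{1+k}$ in $B_1$, so every $m\in\Du$ satisfies $m\ge k$.

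The modulus of continuity of a function $V$ on $B_r$ is
\[
\omega_V(\delta)=\sup\{|V(x)-V(y)|:x,y\in B_r,\ \|x-y\|\le\delta\}.
\]

\section{Lyapunov Characterization}

We first treat general time-varying systems. We then give quantitative bounds for autonomous systems, and finally show that these bounds are sharp. The appendices contain the complete proofs.

\subsection{Smooth Converse Theorems}

\begin{theorem}\label{thm:c1}
For system \eqref{eq:sys} and $m\ge0$, one has $m\in\Du$ if and only if there is a degree-$m$ certificate of class $C^1$. More precisely, suppose that \eqref{eq:est} holds, and let $K'>K$. Then there is a degree-$m$ certificate $V$ with gain $K'$ and rate $\alpha$ such that
\begin{enumerate}
\item[(i)] $V$ is $C^1$ on $\Rp\times B_r$, and $C^\infty$ where $x\ne0$;
\item[(ii)] $\nabla_xV$ is Lipschitz in $x$ on $[0,T]\times B_r$ for every $T$.
\end{enumerate}
\end{theorem}

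\begin{proofsketch}
The estimate provides a function $U\asymp\|x\|$ that decays at the exact rate but may be discontinuous. We replace it by $\sup_y\{U(t,y)-M(t)\|x-y\|\}$, which is Lipschitz in $x$. If $M$ grows at least as fast as two solutions can approach each other, the replacement loses neither rate nor gain. A slowly decreasing factor in time then absorbs the errors of mollification on dyadic shells. Squaring gives $V$. See Appendix~\ref{app:c1}.
\end{proofsketch}

Consequently, the origin is uniformly degree-$m$ stable exactly when $m$ is the least degree for which the $C^1$ test in the first part of \cite[Thm.~4.1]{ni} is feasible. The next example shows that (ii) cannot be improved to twice differentiability.

\begin{example}\label{ex:c2}
Fix $m\ge0$ and consider the scalar system
\[
\dot x=2\cos(t)\,|x|-|x|^mx .
\]
With $\varsigma=\operatorname{sign}x$, the variable $z=|x|e^{-2\varsigma\sin t}$ satisfies $\dot z=-e^{2m\varsigma\sin t}z^{1+m}$. Hence $m\in\Du$.

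Suppose that a certificate is twice differentiable in $x$ at $x=0$ for each $t$. Then $V(t,x)=P(t)x^2+o(x^2)$ with $a\le P(t)\le b$. Let $t_j=\pi/2+j\pi$. For one of the two signs of $x$, the ratio $\Psi(t_{j+1};t_j,x)/x$ tends, as $x\to0$, to $e^4$ if $m>0$ and to $e^{4-\pi}$ if $m=0$. Since $V$ does not increase along solutions, $P(t_{j+1})\le e^{-2(4-\pi)}P(t_j)$ for all $j$. This contradicts $P\ge a$.
\end{example}

The field in this example has no linearization. A constant or periodic linearization removes the obstruction.

\begin{theorem}\label{thm:analytic}
Suppose that $f(t,x)=A(t)x+o(\|x\|)$ as $x\to0$, uniformly on bounded time intervals, where $A$ is constant, or continuous and periodic. Then $m\in\Du$ if and only if there is a degree-$m$ certificate that is real analytic in $(t,x)$. This applies in particular to every autonomous $C^1$ field.
\end{theorem}

\begin{proofsketch}
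The linearization supplies a quadratic certificate in a tube $\|x\|\le2\delta(t)$. If the tube shrinks fast enough, solutions cross its boundary only outward, and the quadratic certificate can be glued to that of Theorem~\ref{thm:c1}. The result has the form $x^\top S(t,x)x$ with $S\in C^1$, and we approximate $S$ by an analytic matrix. See Appendix~\ref{app:analytic}.
\end{proofsketch}

\subsection{Quantitative Bounds for Autonomous Systems}

For an autonomous system, one may ask for a time-independent certificate, or at least for one whose gradient grows slowly in time. The gap $m-k$ controls both.

\begin{theorem}\label{thm:aut}
Let $f$ be autonomous of order $k$, and suppose that \eqref{eq:est} holds. Let $K'>K$ and $0<\alpha'<\alpha$.
\begin{enumerate}
\item[(i)] There is a time-independent degree-$m$ certificate with gain $K'$ and rate $\alpha'$. It is $C^\infty$ on $B_r\setminus\{0\}$, and for some $C$,
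\begin{equation}\label{eq:derivs}
\frac{\|\nabla V(x)\|}{\|x\|}+\|\nabla^2V(x)\|\le\exp\bigl(C\|x\|^{k-m}\bigr).
\end{equation}
If $m=k$, then $V$ is $C^1$ on $B_r$ with Lipschitz gradient. If $m>k$, then as $\delta\to0$,
\begin{equation}\label{eq:modulus}
\omega_V(\delta)=O\bigl((\log\tfrac1\delta)^{-2/(m-k)}\bigr).
\end{equation}
\item[(ii)] If $m>k$, there is also a degree-$m$ certificate with gain $K'$, rate $\alpha'$, and the regularity of Theorem~\ref{thm:c1}, such that for some $C$,
\[
\|\nabla_xV(t,x)\|\le\|x\|\exp\bigl(C(1+t)^{1-k/m}\bigr).
\]
\end{enumerate}
\end{theorem}

\begin{proofsketch}
After the rate is reduced, $U(x)$ depends on the solution only up to time $O(\|x\|^{-m})$. During that time, nearby solutions separate at rate $O(\|x\|^k)$. This gives the exponential in \eqref{eq:derivs}. For (ii), the same bound shows that the envelope coincides with $U$ where $\|x\|\ge(1+t)^{-1/m}$. Its slope therefore has to offset only the Lipschitz constant $O((1+t)^{-k/m})$ of the remaining region. See Appendix~\ref{app:aut}.
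\end{proofsketch}

\subsection{Sharpness}

For real numbers $0\le k<m$, set $d=m-k$ and $\gamma=1/(200d)$. Define a field on $\R^3$ by $f(0)=0$ and
\begin{equation}\label{eq:family}
\begin{split}
f(x)={}&\|x\|^{k-2}(x_1^2-3x_2^2-x_3^2)\,x_3e_3+\|x\|^mJx\\
&+\gamma\|x\|^{m-2}\bigl(40x_3^2-\|x\|^2\bigr)x .
\end{split}
\end{equation}
It is polynomial when $k$ and $m$ are even integers and $k\ge2$.

\begin{theorem}\label{thm:sharp}
The field \eqref{eq:family} has order $k$, and its origin is uniformly degree-$m$ stable. Moreover:
\begin{enumerate}
\item[(i)] For every time-independent certificate $V$, of any degree, there is $c>0$ such that $\omega_V(\delta)\ge c(\log\frac1\delta)^{-2/(m-k)}$ for all small $\delta$.
\item[(ii)] For every certificate $V$, of any degree, let $\Gamma(t)\le\infty$ be the supremum over $s\le t$ of the Lipschitz constant of $V(s,\cdot)$. There is $c>0$ such that $\Gamma(t)\ge\exp(ct^{1-k/m})$ for all large $t$.
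\item[(iii)] No H\"older continuous function $V(x)$ on a neighborhood of the origin is nonincreasing along solutions and satisfies $V(0)=0$ and $V(x)\ge a\|x\|^q$ for some $a,q>0$.
\end{enumerate}
\end{theorem}

\begin{proofsketch}
After one half-turn near the origin, a solution is exponentially close to the plane $x_3=0$, and it stays close. Along the plane it decays with degree $m$. If $x_3$ is reset to a larger but still exponentially small value before each repelling sector, the radius instead grows by a fixed factor per half-turn. A Lyapunov function must gain all of the corresponding increase across the resets. See Appendix~\ref{app:sharp}.
\end{proofsketch}

\begin{example}
The polynomial system \eqref{eq:quintic} is uniformly degree-four stable. By Theorem~\ref{thm:analytic}, it has a real-analytic degree-four certificate $V(t,x)$. By Theorems~\ref{thm:aut} and~\ref{thm:sharp}, the best modulus of continuity of a time-independent certificate is of order $1/\log\frac1\delta$, and the slowest possible gradient growth of a $C^1$ certificate is $\exp(\Theta(\sqrt t))$. A search over time-independent $C^1$ certificates, or over certificates with a bounded gradient, fails for every degree.
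\end{example}

\begin{remark}
Part (iii) shows that replacing the quadratic bounds in \eqref{eq:cert} by other powers does not restore H\"older continuity. Part (ii) shows that the dependence on $T$ in Theorem~\ref{thm:c1}(ii) is unavoidable.
\end{remark}

\section{Conclusion and Future Work}

Every uniform degree estimate for a locally Lipschitz system has a time-varying $C^1$ certificate, and an analytic one when the linearization is constant or periodic. For autonomous fields of order $k<m$, time independence reduces the guaranteed regularity to a logarithmic modulus, which we have determined up to a constant factor. We have not given a converse to the lower dissipation inequality used in \cite{ni} to certify exactness. Also, our extremal field for $k=0$ is only Lipschitz, so the optimal modulus for smooth fields with a nonzero linear part remains to be found.

\onecolumn
\appendices

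\section{Proof of Theorem~\ref{thm:c1}}\label{app:c1}

Sufficiency is \cite[Thm.~4.1]{ni}. For necessity, assume \eqref{eq:est} and shrink $R$ so that $KR\le1$. Solutions starting in $B_R$ then remain in $B_1$. Choose a continuous nondecreasing function $L\ge1$ such that $f(s,\cdot)$ is $L(t)$-Lipschitz on $B_1$ whenever $s\le t$.

The letters $c,C$ denote positive constants that do not depend on $(t,x)$ and may change from line to line. An inequality involving $C_T$ is asserted for times in $[0,T]$, with a constant that may depend on $T$.

Fix $0<\beta\le\alpha$ and write $\phi=\phi_m^\beta$. For $x\in B_R$, define
\begin{equation}\label{eq:U}
U(t,x)=\min\bigl\{\rho\ge0:\ \|\Psi(t+s;t,x)\|\le K\phi(s;\rho)\text{ for all }s\ge0\bigr\}.
\end{equation}
The set on the right is closed and contains $\|x\|$. Together with the constraint at $s=0$, this gives
\begin{equation}\label{eq:Ubounds}
\|x\|/K\le U(t,x)\le\|x\| .
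\end{equation}

\begin{lemma}\label{lem:U}
If $h\ge0$ and both $x$ and $x'=\Psi(t+h;t,x)$ lie in $B_R$, then
\[
e^{-(\beta+L(t+h))h}\,U(t,x)\le U(t+h,x')\le\phi(h;U(t,x)).
\]
\end{lemma}

\begin{proof}
The right inequality follows from the semigroup properties of $\Psi$ and $\phi$. For the left one, put $\bar L=L(t+h)$ and $\rho=e^{(\beta+\bar L)h}U(t+h,x')$. We must show that $U(t,x)\le\rho$, which is clear if $\rho\ge1$.

If $\rho<1$, then \eqref{eq:phi} gives $\phi(s;\rho)\ge e^{\bar Lh}U(t+h,x')$ for $s\le h$. For such $s$, Gronwall's inequality in backward time yields
\[
\|\Psi(t+s;t,x)\|\le e^{\bar Lh}\|x'\|\le K\phi(s;\rho).
\]
For $s\ge h$, the constraint in \eqref{eq:U} holds because $\phi(s;\rho)\ge\phi(s-h;U(t+h,x'))$. Thus $\rho$ is feasible.
\end{proof}

\subsection*{The Lipschitz envelope}

Let $M\ge3$ be a nondecreasing $C^1$ function. For $x\in B_R$, set
\begin{equation}\label{eq:W}
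W(t,x)=\sup_{y\in B_R}\bigl\{U(t,y)-M(t)\|x-y\|\bigr\}.
\end{equation}
Then $W(t,\cdot)$ is $M(t)$-Lipschitz. By \eqref{eq:Ubounds}, the expression in braces is at most $\|x\|-2\|x-y\|$. Hence
\begin{equation}\label{eq:Wbounds}
\|x\|/K\le U(t,x)\le W(t,x)\le\|x\|,
\end{equation}
and the supremum may be restricted to $\|y-x\|\le\|x\|/2$.

Consider $0\le t<t+h\le T$ with $e^{L(T)h}\le2$. Let $x\in B_{R/8}$ and $x'=\Psi(t+h;t,x)$. On $[t,t+h]$, the norm of a solution in $B_1$ changes by a factor of at most two. Thus $x'\in B_{R/4}$, and every solution used below stays in $B_R$ on this interval.

Call $M$ \emph{compatible} if, for all such $T,t,h,x$, at least one of the following holds:
\begin{enumerate}
\item[(a)] $W(t+h,x')=U(t+h,x')$;
\item[(b)] $M(t)\|x-y\|\le M(t+h)\|x'-y'\|$ whenever $\|y'-x'\|\le\|x'\|/2$ and $y=\Psi(t;t+h,y')$.
\end{enumerate}
Gronwall's inequality in backward time shows that (b) always holds for
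\begin{equation}\label{eq:M}
M(t)=3\exp\int_0^tL(s)\,ds .
\end{equation}

\begin{lemma}\label{lem:W}
If $M$ is compatible, then $W$ is locally Lipschitz on $\Rp\times B_{R/8}$. Almost everywhere on this set,
\[
\dot W\le-\beta W^{1+m},\qquad\|\nabla_xW\|\le M(t),\qquad|\partial_tW|\le C_T\|x\| .
\]
\end{lemma}

\begin{proof}
We first show that
\begin{equation}\label{eq:Wdecay}
W(t+h,x')\le\phi(h;W(t,x)).
\end{equation}
In case (a), this follows from Lemma~\ref{lem:U} and $U\le W$. In case (b), take $y,y'$ as stated there and put $D=M(t)\|x-y\|$. By \eqref{eq:W}, $U(t,y)\le W(t,x)+D$. Lemma~\ref{lem:U} and \eqref{eq:phi} give
\[
U(t+h,y')\le\phi(h;W(t,x)+D)\le\phi(h;W(t,x))+M(t+h)\|x'-y'\| .
\]
Taking the supremum over $y'$ proves \eqref{eq:Wdecay}.

For a bound in the other direction, take $\|y-x\|\le\|x\|/2$ and $y'=\Psi(t+h;t,y)$. Lemma~\ref{lem:U} and Gronwall's inequality give
\[
U(t+h,y')\ge U(t,y)-C_Th\|x\|,\qquad
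M(t+h)\|x'-y'\|\le M(t)\|x-y\|+C_Th\|x\| .
\]
Therefore $W(t+h,x')\ge W(t,x)-C_Th\|x\|$.

Since $\|x'-x\|\le C_Th\|x\|$ and $W$ is Lipschitz in $x$, the two bounds imply $|W(t+h,x)-W(t,x)|\le C_Th\|x\|$. So $W$ is locally Lipschitz, and hence differentiable almost everywhere. At each point of differentiability, \eqref{eq:Wdecay} gives $\dot W\le-\beta W^{1+m}$.
\end{proof}

\subsection*{Smoothing}

The second part of the following lemma is used in Appendix~\ref{app:aut}.

\begin{lemma}\label{lem:smooth}
Let $r\le1$ and $\eta>0$. Let $W$ be locally Lipschitz on $\Rp\times(B_r\setminus\{0\})$, with $0\le W\le\|x\|$ and $\dot W\le-\beta W^{1+m}$ almost everywhere.
\begin{enumerate}
\item[(i)] Suppose that $\|\nabla_xW\|\le M(t)$ and $|\partial_tW|\le C_T\|x\|$ almost everywhere, where $M\ge1$ is nondecreasing. Then there is a smooth $Z\ge0$ on $\Rp\times(B_{r/8}\setminus\{0\})$ with
\begin{gather*}
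|Z-W|\le\eta e^{-t}\|x\|,\qquad \dot Z\le-\beta Z^{1+m}+\eta e^{-t}\|x\|,\\
\|\nabla_xZ\|\le CM(t+3),\qquad\|\nabla_x^2Z\|\le C_T/\|x\|,\qquad|\partial_tZ|\le C_T\|x\| .
\end{gather*}
\item[(ii)] Suppose that $f$ is autonomous of order $k\le m$, that $W$ is time-independent, and that $\|\nabla W\|\le\exp(C\|x\|^{k-m})$ almost everywhere. Then there is a smooth time-independent $Z\ge0$ on $B_{r/8}\setminus\{0\}$ with
\[
|Z-W|\le\eta\|x\|,\qquad\dot Z\le-\beta Z^{1+m}+\eta\|x\|^{1+m},\qquad
\|\nabla Z\|+\|x\|\,\|\nabla^2Z\|\le\exp(C'\|x\|^{k-m}).
\]
\end{enumerate}
\end{lemma}

\begin{proof}
\emph{Cells.} For integers $i\ge0$ and $j$ with $\sigma=2^{-j}<r/4$, let $\nu=(i,j)$ denote the cell
\[
\{t\ge0:\ |t-i|\le1\}\times\{\sigma/2\le\|x\|\le2\sigma\}.
\]
Its enlargement is $\{t\ge0:\ i-1\le t\le i+2\}\times\{\sigma/4\le\|x\|\le4\sigma\}$.

Take a smooth partition of unity $\chi_\nu(t,x)=\vartheta(t-i)\chi(2^jx)$ on $\Rp\times(B_{r/8}\setminus\{0\})$, subordinate to the cells. A bounded number of cells contains any given point, and $\|\nabla_x^l\chi_\nu\|\le C\sigma^{-l}$ for $l=1,2$. In case (ii), the index $i$ and all operations in time are omitted.

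Let $\ell\ge1$ bound $\|\nabla_xW\|$ on the enlarged cell. Let $L_\nu>0$ be a Lipschitz constant of $f$ in $x$ on $\|x\|\le4\sigma$, valid for $t\le i+2$. Let $\varepsilon\in(0,1]$ be a tolerance, to be chosen for each cell.

\emph{Mollification on a cell.} Put $\delta=\varepsilon\sigma/(4\ell)$. By uniform continuity, there is $\tau\in(0,1]$ such that, on the cell and for $0\le s\le\tau$,
\[
|W(t+s,x)-W(t,x)|\le\varepsilon\sigma/2,\qquad\|f(t+s,x)-f(t,x)\|\le L_\nu\delta .
\]
Define
\[
W_\nu(t,x)=\iint W(t+s,x+z)\,\psi(s,z)\,ds\,dz .
\]
Here $\psi$ is the product of a smooth probability density compactly supported in $(0,\tau)$ and a fixed mollifier rescaled to $B_\delta$. The function $W_\nu$ is smooth near the cell. On the cell it satisfies
\begin{equation}\label{eq:cell}
|W_\nu-W|\le\varepsilon\sigma,\qquad\|\nabla_xW_\nu\|\le\ell,\qquad\|\nabla_x^2W_\nu\|\le C\ell^2/(\varepsilon\sigma).
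\end{equation}
Moreover,
\[
\dot W_\nu(t,x)=\iint\Bigl[\dot W(t+s,x+z)+\nabla_xW(t+s,x+z)\cdot\bigl(f(t,x)-f(t+s,x+z)\bigr)\Bigr]\psi\,ds\,dz .
\]
Since $|W(t+s,x+z)-W(t,x)|\le\varepsilon\sigma$, the first term in brackets is at most $-\beta W(t,x)^{1+m}+C\varepsilon\sigma^{1+m}$. The second is at most $2\ell L_\nu\delta\le L_\nu\varepsilon\sigma$.

\emph{Gluing.} Set $Z=\sum_\nu\chi_\nu W_\nu$. Since $\sum_\nu\dot\chi_\nu=0$,
\[
\dot Z=\sum_\nu\chi_\nu\dot W_\nu+\sum_\nu\dot\chi_\nu(W_\nu-W).
\]
On a cell we have $\|f\|\le2L_\nu\sigma$. Hence $|\dot\chi_\nu|\le C(\iota+L_\nu)$, where $\iota=1$ in case (i) and $\iota=0$ in case (ii). Replacing $W^{1+m}$ by $Z^{1+m}$ costs at most $C\max\varepsilon\sigma^{1+m}$. With maxima taken over the cells containing $(t,x)$, we obtain
\begin{gather*}
|Z-W|\le\max\varepsilon\sigma,\qquad
\dot Z\le-\beta Z^{1+m}+C\max\varepsilon\sigma(\iota+L_\nu+\sigma^m),\\
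\|\nabla_xZ\|\le C\max\ell,\qquad\|\nabla_x^2Z\|\le C\max\ell^2/(\varepsilon\sigma).
\end{gather*}
The last two bounds use \eqref{eq:cell} and $0\le W_\nu\le4\sigma$. The constants $C$ here do not depend on the tolerances.

In case (i), take $\ell=M(i+2)$, $L_\nu=L(i+2)$, and $\varepsilon=\varepsilon_0e^{-i}/L(i+2)$. The bound on $\partial_tZ$ follows from $|\partial_tW_\nu|+|W_\nu|\le C_T\sigma$. In case (ii), take $\ell=\exp(C(\sigma/4)^{k-m})$, $L_\nu=L_0(4\sigma)^k$, and $\varepsilon=\varepsilon_0\sigma^{m-k}$, and use $\sigma^{k-m}\le\exp(\sigma^{k-m})$. In both cases, a sufficiently small constant $\varepsilon_0>0$ gives the claims.
\end{proof}

\subsection*{Completion of the proof}

Let $M$ be compatible. Choose $\kappa\in(0,1/4)$ with $(1-2\kappa)(1-\kappa)\ge K/K'$. Apply Lemma~\ref{lem:smooth}(i) to the envelope \eqref{eq:W} on $B_{R/8}$, with $\eta=\kappa/(2K)$. By \eqref{eq:Wbounds}, we have $|Z-W|\le\kappa W$ and $Z\ge\|x\|/(2K)$. Put
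\[
\lambda(t)=1-2\kappa+\kappa e^{-t},\qquad Y=\lambda Z .
\]
Since $1-2\kappa\le\lambda\le1-\kappa$, it follows that $\|x\|/K'\le Y\le\|x\|$ and
\[
\dot Y\le-\beta\lambda Z^{1+m}+\eta e^{-t}\|x\|-\kappa e^{-t}Z\le-\beta Y^{1+m}.
\]
Define $V=Y^2$ for $0<\|x\|<R/64$, and $V(t,0)=0$. Then $V$ is a certificate with gain $K'$ and rate $\beta$. It is smooth for $x\ne0$, where
\begin{equation}\label{eq:Vgrad}
\|\nabla_xV\|\le CM(t+3)\|x\|,\qquad|\partial_tV|\le C_T\|x\|^2,\qquad\|\nabla_x^2V\|\le C_T .
\end{equation}
At $x=0$, the first partial derivatives exist and vanish because $0\le V\le\|x\|^2$. By \eqref{eq:Vgrad} they are continuous there, so $V\in C^1$. Integrating the Hessian bound along segments, split at the origin when necessary, shows that $\nabla_xV$ is $C_T$-Lipschitz in $x$. Taking $\beta=\alpha$ and $M$ from \eqref{eq:M} proves the theorem. \hfill$\square$

\section{Proof of Theorem~\ref{thm:analytic}}\label{app:analytic}

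Only necessity requires proof. Assume \eqref{eq:est}, and let $V_1\le\|x\|^2$ be the certificate of rate $\alpha$ given by Theorem~\ref{thm:c1}, defined on $\Rp\times B_r$ with $r\le1$. Let $\tau>0$ be a period of $A$, chosen arbitrarily if $A$ is constant. Put $\alpha_0=\alpha$ if $m=0$, and $\alpha_0=0$ otherwise.

\emph{A quadratic function for the linearization.} Let $\Phi$ solve $\dot\Phi=(A+\alpha_0I)\Phi$ with $\Phi(0)=I$. Gronwall's inequality gives $h^{-1}\Psi(t;0,hx)\to e^{-\alpha_0t}\Phi(t)x$ as $h\downarrow0$. Thus \eqref{eq:est} implies $\|\Phi(t)\|\le K$ for all $t\ge0$.

The matrix $B=\Phi(\tau)$ therefore has bounded positive powers. Its eigenvalues lie in the closed unit disk, and those on the unit circle are semisimple. By the real Jordan form, there is $P_0\succ0$ with $P_1:=B^\top P_0B\preceq P_0$.

Choose a smooth nondecreasing function $\vartheta$ on $[0,\tau]$ that equals $0$ near $0$ and $1$ near $\tau$. Set
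\[
P(t)=\Phi(t)^{-\top}\bigl[P_0+\vartheta(t)(P_1-P_0)\bigr]\Phi(t)^{-1},\qquad0\le t\le\tau .
\]
The values and first derivatives of $P$ agree at the two endpoints. Its periodic extension is therefore $C^1$ and positive definite, and it satisfies $\dot P+A^\top P+PA\preceq-2\alpha_0P$. Rescale so that $P\succeq I$.

The function $Q=(1+e^{-t})x^\top P(t)x$ satisfies $V_1\le Q\le C\|x\|^2$ and
\[
\dot Q\le-2\alpha_0Q-e^{-t}\|x\|^2+o(\|x\|^2),
\]
uniformly on bounded time intervals. If $m>0$, then also $Q^{1+m/2}=o(\|x\|^2)$. In either case, there is a positive $C^1$ function $\delta(t)\le r/4$ such that
\[
\dot Q\le-2\alpha Q^{1+m/2}\qquad\text{for }\|x\|\le2\delta(t).
\]
We may take $\delta$ nonincreasing. After multiplying it by $\exp(-\int_0^tL)$, we may also assume that $\dot\delta\le-L\delta$.

\emph{Gluing.} The last inequality makes $\|x\|/\delta(t)$ nondecreasing along solutions in $B_1$. Let $\chi$ be smooth and nonincreasing, equal to $1$ on $[0,1]$ and to $0$ on $[2,\infty)$. Then $\zeta=\chi(\|x\|/\delta(t))$ satisfies $\dot\zeta\le0$. For $V_2=\zeta Q+(1-\zeta)V_1$, convexity of $v\mapsto v^{1+m/2}$ gives
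\[
\dot V_2=\zeta\dot Q+(1-\zeta)\dot V_1+\dot\zeta\,(Q-V_1)\le-2\alpha V_2^{1+m/2}.
\]
Hence $V_3=(1+e^{-t})V_2$ has quadratic bounds and satisfies
\begin{equation}\label{eq:margin}
\dot V_3\le-c\|x\|^{2+m}-ce^{-t}\|x\|^2 .
\end{equation}

\emph{Analytic approximation.} We have $V_3=x^\top S(t,x)x$, where
\[
S=(1+e^{-t})\bigl[\zeta(1+e^{-t})P+(1-\zeta)V_1\|x\|^{-2}I\bigr].
\]
This matrix is $C^1$, because $\zeta=1$ near $x=0$. Extend it to a $C^1$ function on $\R\times B_r$ by setting $S(t,x)=2S(0,x)-S(-t,x)$ for $t<0$.

Whitney's approximation theorem \cite{whitney} states that a $C^1$ function on an open subset of $\R^N$ can be approximated, together with its first derivatives, by a real-analytic function, within any prescribed positive continuous tolerance. Apply it to the entries of $S$ with tolerance $\varepsilon_0e^{-|t|}/L(|t|)$, and call the result $\tilde S$. Since $\|f\|\le L(t)\|x\|$, the analytic function $V=x^\top\tilde Sx$ satisfies
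\[
|V-V_3|+|\dot V-\dot V_3|\le C\varepsilon_0e^{-t}\|x\|^2\qquad(t\ge0).
\]
For small $\varepsilon_0$, the function $V$ has quadratic bounds, and \eqref{eq:margin} gives $\dot V\le-c\|x\|^{2+m}$. Thus $V$ is a degree-$m$ certificate. \hfill$\square$

\section{Proof of Theorem~\ref{thm:aut}}\label{app:aut}

We use the notation of Appendix~\ref{app:c1} with $\beta<\alpha$. Since $f$ is autonomous, $U$ does not depend on $t$. Write $\Psi_s(x)=\Psi(s;0,x)$.

\begin{lemma}\label{lem:lip}
There is $C_0$ such that, for $0<\sigma\le R/4$, the function $U$ is $\exp(C_0\sigma^{k-m})$-Lipschitz on the shell $\sigma/2\le\|x\|\le2\sigma$.
\end{lemma}

\begin{proof}
Because $\beta<\alpha$, there is $c_1>0$ such that
\begin{equation}\label{eq:horizon}
\phi_m^\alpha(s;\rho)\le\phi(s;\rho/K)\qquad\text{for }s\ge c_1\rho^{-m}.
\end{equation}
Indeed, it suffices that $c_1\ge(K^m-1)/(m(\alpha-\beta))$ if $m>0$, and that $c_1\ge(\log K)/(\alpha-\beta)$ if $m=0$.

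Put $T=c_1(\sigma/2)^{-m}$. For $s\le T$ and $\rho\le2\sigma$, the product $\rho^ms$ is at most $4^mc_1$. The formula for $\phi$ then gives $\partial_\rho\phi(s;\rho)\ge c_2$, where $c_2>0$ does not depend on $\sigma$.

Let $x,y$ lie in the shell. Their solutions have norm at most $2K\sigma$, so
\[
\|\Psi_s(x)-\Psi_s(y)\|\le E\|x-y\|\quad(s\le T),\qquad E=\exp\bigl(L_0(2K\sigma)^kT\bigr).
\]
We claim that $U(y)\le\rho:=U(x)+E\|x-y\|/c_2$. This is clear if $\rho\ge2\sigma$. Otherwise, for $s\le T$,
\[
\|\Psi_s(y)\|\le K\phi(s;U(x))+E\|x-y\|\le K\phi(s;\rho).
\]
The case $s=0$ gives $\rho\ge\|y\|/K$. For $s\ge T$, it then follows from \eqref{eq:est} and \eqref{eq:horizon} that $\|\Psi_s(y)\|\le K\phi(s;\rho)$. This proves the claim.

Finally, exchange $x$ and $y$, and note that $E/c_2\le\exp(C_0\sigma^{k-m})$ for some $C_0$, since $\sigma^{k-m}\ge1$.
\end{proof}

\emph{Part (i).} Take $\alpha'<\beta<\alpha$. By Lemmas~\ref{lem:U} and~\ref{lem:lip}, the function $U$ satisfies the hypotheses of Lemma~\ref{lem:smooth}(ii) on $B_{R/8}$. The resulting $Z$ lies between $(K^{-1}-\eta)\|x\|$ and $(1+\eta)\|x\|$. For small $\eta$, the function $Y=Z/(1+\eta)$ therefore satisfies
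\[
\|x\|/K'\le Y\le\|x\|,\qquad\dot Y\le-\alpha'Y^{1+m}.
\]
Thus $V=Y^2$, with $V(0)=0$, is the required certificate, and the bounds on $Z$ give \eqref{eq:derivs}.

If $m=k$, the right side of \eqref{eq:derivs} is constant. As in Appendix~\ref{app:c1}, $V$ is then $C^1$ with Lipschitz gradient.

Suppose that $m>k$. With $C$ as in \eqref{eq:derivs}, put $\rho=(2C/\log\frac1\delta)^{1/(m-k)}$. For small $\delta$, we have $\delta\le\rho$ and $\sqrt\delta\le\rho^2$. Let $\|x-y\|\le\delta$. If the segment from $x$ to $y$ meets $B_\rho$, then both values of $V$ lie in $[0,4\rho^2]$. Otherwise, \eqref{eq:derivs} gives
\[
|V(x)-V(y)|\le\delta\exp(C\rho^{k-m})=\sqrt\delta\le\rho^2 .
\]
Hence $\omega_V(\delta)\le4\rho^2$, which is \eqref{eq:modulus}.

\emph{Part (ii).} Take $\beta=\alpha'$ and
\[
M(t)=3\exp\bigl(H(1+t)^{1-k/m}\bigr),\qquad H=\max\Bigl\{C_0,\ \frac{3^kL_0}{1-k/m}\Bigr\}.
\]
We show that $M$ is compatible. Let $t,h,x,x'$ be as in the definition of compatibility, and put $\varrho=(1+t+h)^{-1/m}$.

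If $\|x'\|\ge\varrho$, apply Lemma~\ref{lem:lip} with $\sigma=\|x'\|$. It shows that $U$ is $M(t+h)$-Lipschitz on the ball $\|y'-x'\|\le\|x'\|/2$. The supremum defining $W(t+h,x')$ is then attained at $y'=x'$, so (a) holds.

If $\|x'\|<\varrho$, the two solutions in (b) stay in $B_{3\varrho}\cap B_1$ on $[t,t+h]$. On that ball, the Lipschitz constant of $f$ is at most
\[
3^kL_0(1+t+h)^{-k/m}\le M'(s)/M(s),\qquad t\le s\le t+h .
\]
Gronwall's inequality in backward time gives (b).

The construction in Appendix~\ref{app:c1} now applies with this $M$, and \eqref{eq:Vgrad} gives the stated gradient bound. \hfill$\square$

\section{Proof of Theorem~\ref{thm:sharp}}\label{app:sharp}

The field \eqref{eq:family} is a sum of positively homogeneous fields of degrees $k+1$ and $m+1$, each smooth away from the origin. It is therefore locally Lipschitz and has order $k$.

\subsection*{Coordinates}

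Away from the $x_3$-axis, write $x_1=p\cos\theta$, $x_2=p\sin\theta$, and $w=x_3^2/p^2$. Then $\|x\|^2=p^2(1+w)$ and $\dot\theta=\|x\|^m$. With $g(\theta)=1-4\sin^2\theta$, equation \eqref{eq:family} gives
\begin{equation}\label{eq:polar}
\frac{d\log p}{d\theta}=\gamma\Bigl(\frac{40w}{1+w}-1\Bigr),\qquad
\frac{dw}{d\theta}=\frac{2w\,(g(\theta)-w)}{p^d(1+w)^{1+d/2}} .
\end{equation}
Since $g\le1$, the cone $\mathcal C=\{p>0,\ w\le2\}$ is forward invariant. In this cone, $p\le\|x\|\le\sqrt3\,p$.

We have $|d\log p/d\theta|\le40\gamma=1/(5d)$ and $e^{\pi/5}<2$. It follows that
\begin{equation}\label{eq:factor}
p^d\text{ changes by a factor of at most }2\text{ on any $\theta$-interval of length }\pi .
\end{equation}

For $0<w\le2$, define
\[
G(w)=-\int_w^2\frac{(1+v)^{1+d/2}}{2v}\,dv .
\]
This function increases from $-\infty$ to $0$. With $c_0=2\cdot3^{-1-d/2}$,
\begin{equation}\label{eq:G}
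w\le2e^{c_0G(w)},\qquad\frac{d}{d\theta}G(w)=p^{-d}\bigl(g(\theta)-w\bigr).
\end{equation}

Over its period $\pi$, the positive part of $g$ has integral $I_+=\sqrt3-\pi/3<0.7$, and the negative part has integral $\pi+I_+$. By \eqref{eq:factor} and \eqref{eq:G}, every solution in $\mathcal C$ with $w>0$ satisfies
\begin{equation}\label{eq:press}
G(w(\theta+\pi))\le p(\theta)^{-d}\Bigl(2I_+-\frac{\pi+I_+}2\Bigr)\le-\frac12\,p(\theta)^{-d}.
\end{equation}

\subsection*{The degree is $m$}

By \eqref{eq:G} and \eqref{eq:press}, there is $p_*>0$ such that, in $\mathcal C$, the condition $p(\theta)\le p_*$ implies $w(\theta+\pi)\le1/80$. This also holds on the invariant plane $w=0$. Whenever $w\le1/80$, equation \eqref{eq:polar} gives $d\log p/d\theta\le-\gamma/2$.

Consider a solution that starts in $\mathcal C$ at time $t_0$, with angle $\theta_0$ and $p(\theta_0)\le2^{-1/d}p_*$. By \eqref{eq:factor}, $p\le p_*$ during the first half-turn. Induction over half-turns shows that $p\le p_*$ and $d\log p/d\theta\le-\gamma/2$ for all $\theta\ge\theta_0+\pi$. Consequently,
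\[
\|x(\theta)\|\le C\|x(\theta')\|\,e^{-\gamma(\theta-\theta')/2},\qquad\theta_0\le\theta'\le\theta .
\]
The elapsed time tends to infinity with $\theta$, and it satisfies
\[
t-t_0=\int_{\theta_0}^\theta\|x(\theta')\|^{-m}\,d\theta'\le C\|x(\theta)\|^{-m}.
\]
We also have $\|x_0\|^{-m}\le C\|x(\theta)\|^{-m}$. Adding these inequalities gives
\begin{equation}\label{eq:degm}
\|x(t)\|^{-m}\ge c\bigl(\|x_0\|^{-m}+t-t_0\bigr).
\end{equation}

At a nonzero point outside $\mathcal C$, we have $x_3^2>2p^2$. Hence $x_1^2-3x_2^2-x_3^2\le-x_3^2/2$ and $x_3^2\ge\frac23\|x\|^2$. Since $k<m$, for small $x$ it follows that
\[
x\cdot f(x)\le-\tfrac29\|x\|^{k+2}+39\gamma\|x\|^{m+2}\le-\|x\|^{m+2}.
\]
Thus $\frac d{dt}\|x\|^{-m}\ge m$ until the solution enters $\mathcal C$, if it ever does. Combining the two phases proves \eqref{eq:degm} for every small nonzero initial state.

Inequality \eqref{eq:degm} is \eqref{eq:est} with $K=c^{-1/m}$ and $\alpha=1/m$, so $m\in\Du$. On the plane $x_3=0$, we have $\dot p=-\gamma p^{1+m}$, and solutions decay exactly like $t^{-1/m}$. Therefore $m=\min\Du$.

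\subsection*{Outward chains}

Let $\Sigma$ be the set of points of $\mathcal C$ with $x_3>0$, $\theta\equiv-1/4\pmod\pi$, and $G(w)=-p^{-d}/32$. It contains points of every radius $p>0$.

\begin{lemma}\label{lem:chain}
There are constants $\Lambda>1$ and $c,C>0$ with the following property. For every $\xi\in\Sigma$ of sufficiently small radius $p$, there are a time $0<T\le Cp^{-m}$ and a point $\xi^+\in\Sigma$ of radius $p^+$ such that
\[
\Lambda p\le p^+\le2^{1/d}p,\qquad\|\Psi(T;0,\xi)-\xi^+\|\le\exp(-cp^{-d}).
\]
The solution from $\xi$ has norm at most $Cp$ on $[0,T]$.
\end{lemma}

\begin{proof}
The equations \eqref{eq:polar} are $\pi$-periodic in $\theta$, so we may assume that the initial angle is $-1/4$. Let $T$ be the duration of one half-turn, and let $p^+$ be the final radius. The upper bounds on $T$, on $p^+$, and on the norm of the solution follow from \eqref{eq:factor}.

For $|\theta|\le1/4$, we have $g\ge3/4$. Suppose that $w\le1/2$ throughout $[-1/4,0]$. Then \eqref{eq:factor} and \eqref{eq:G} give $dG/d\theta\ge p^{-d}/8$ on that interval, where $p$ is the initial radius. This implies $G\ge0$ at $\theta=0$, that is, $w=2$, which is a contradiction.

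So $w>1/2$ at some angle in $[-1/4,0]$. Since $dw/d\theta>0$ when $w=1/2$ and $|\theta|\le1/4$, we obtain $w\ge1/2$ on $[0,1/4]$. By \eqref{eq:polar},
\[
\log\frac{p^+}p\ge\gamma\Bigl(40\cdot\frac13\cdot\frac14-\pi\Bigr)=\gamma\Bigl(\frac{10}3-\pi\Bigr)=:\log\Lambda>0 .
\]

Let $\xi^+\in\Sigma$ have the same first two coordinates as $\Psi(T;0,\xi)$. Both points have $x_3>0$. Both also satisfy $G(w)\le-p^{-d}/64$: for $\Psi(T;0,\xi)$ this follows from \eqref{eq:press}, and for $\xi^+$ from \eqref{eq:factor}. By \eqref{eq:G}, their distance is at most $\sqrt2\,p^+\exp(-c_0p^{-d}/128)$. This proves the lemma for small $p$.
\end{proof}

Starting from $\xi_0\in\Sigma$ of radius $p_0=p$ at time $t_0=0$, iterate the lemma for as long as the radius remains small. This produces points $\xi_j$, radii $p_j$, and times $t_j$. If $V$ is nonincreasing along solutions near the origin, then
\begin{equation}\label{eq:telescope}
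V(t_N,\xi_N)-V(0,\xi_0)\le\sum_{j=0}^{N-1}\Bigl[V(t_{j+1},\xi_{j+1})-V\bigl(t_{j+1},\Psi(t_{j+1};t_j,\xi_j)\bigr)\Bigr].
\end{equation}
The two states in the $j$th term are at distance at most $\exp(-cp_j^{-d})$.

\subsection*{The lower bounds}

\emph{Parts (i) and (ii).} Let $V$ satisfy \eqref{eq:cert} for some degree, and fix $N$ with $a\Lambda^{2N}\ge3b+1$. For all small $p$, the chain can be continued for $N$ steps. Since $\|\xi_0\|^2\le3p^2$ and $\|\xi_N\|\ge\Lambda^Np$, the left side of \eqref{eq:telescope} is at least $p^2$.

Because $p\le p_j\le2^{N/d}p$, there are constants $c_1,C_1>0$ such that $t_N\le C_1p^{-m}$ and every jump has length at most $\delta(p)=\exp(-c_1p^{-d})$.

If $V$ is time-independent, then $p^2\le N\omega_V(\delta(p))$. Solving for $p$ in terms of $\delta$ proves (i). In general,
\[
p^2\le N\,\Gamma(C_1p^{-m})\,\delta(p).
\]
Setting $t=C_1p^{-m}$ gives $\Gamma(t)\ge\exp(ct^{d/m})$ for all large $t$. Since $d/m=1-k/m$, this proves (ii).

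\emph{Part (iii).} Suppose that such a function $V$ exists, with H\"older exponent $\vartheta>0$. Fix a small $\rho$, take $p<\rho$, and stop the chain at the first $N$ with $p_N\ge\rho$. Then $p_j\le\rho\Lambda^{-(N-1-j)}$ for $j<N$. By \eqref{eq:telescope},
\[
a\rho^q\le V(\xi_N)\le V(\xi_0)+C\sum_{i=0}^\infty\exp\bigl(-c\vartheta\Lambda^{id}\rho^{-d}\bigr).
\]
Letting $p\to0$ makes $V(\xi_0)$ tend to zero. The series is $O(\exp(-c\vartheta\rho^{-d}))$ as $\rho\to0$, which is incompatible with the lower bound $a\rho^q$. \hfill$\square$

\end{document}
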